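\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newenvironment{pf}{\noindent{\em Proof}.\ }{\hspace*{\fill}$\blacksquare$\medskip}

\title{\LARGE \bf
A globally exponentially stable system can fail to entrain\\ for every nonconstant periodic input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duvall and Sontag found a globally exponentially stable (GES) system $\dot x=f(x)+u$ and one periodic input to which it does not entrain. We show that one system can fail for all nonconstant periodic inputs at once. In each dimension $n\ge2$ there is a smooth $f$ for which the unforced system is contractive and GES, with overshoot arbitrarily close to one, while every nonconstant periodic input produces infinitely many periodic solutions. For $n\ge3$ the system can also be made contractive under every constant input, in a metric depending on the constant, with every nonconstant periodic input producing stable subharmonics of all orders and horseshoes of arbitrarily large entropy. If GES under every constant input is required as well, this behavior can still be obtained, for $n\ge3$, for all periodic inputs other than step functions. We prove that overshoot exactly one, dimension one, and, in the last result, the inclusion of all nonconstant step functions are impossible.
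\end{abstract}

\section{INTRODUCTION}

A system entrains to a periodic input when all of its solutions approach one solution that has the period of the input. Systems that contract a norm entrain to all periodic inputs \cite{RBS}, as do systems that contract one Riemannian metric uniformly over the input values \cite{LS,DS}. Duvall and Sontag \cite{DS} showed that global exponential stability (GES) of the unforced system is not enough, even though it provides a contraction metric. They exhibited a planar system $\dot x=f(x)+u$, together with a sinusoidal input matched to it, for which entrainment fails.

Several related examples are known. Sontag \cite{S09} fed a linear filter into a chaotic subsystem to obtain systems that settle under all constant inputs but not under suitable sinusoids. In the globally stable version of that construction, chaos is supported by simulations. Subharmonics and chaos in forced biomolecular models are studied in \cite{NRS}. Teel and Hespanha \cite{TH}, following Sontag and Krichman \cite{SK}, gave GES systems that small decaying disturbances drive to infinity. In the positive direction, Karafyllis and Krstic \cite{KK} recently proved that local exponential stability and input-to-state stability for small inputs together imply entrainment to all small periodic inputs. This applies to the example in \cite{DS}, which therefore entrains to many inputs.

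One might thus expect that a GES system entrains to at least \emph{some} nonconstant inputs, perhaps the small, slow or fast ones, especially if it is stable under every constant input. We show that this is false. We construct three smooth systems $\dot x=f(x)+u$ on $\R^n$. In each, bounded inputs give bounded solutions, and the unforced system is contractive and GES with overshoot $1+\eps$.
\begin{enumerate}
\item For $n\ge2$, every nonconstant periodic input produces infinitely many periodic solutions (Theorem~\ref{t1}).
\item For $n\ge3$, the system is contractive under each constant input, in a metric depending on the constant. Every nonconstant periodic input produces infinitely many stable subharmonics of each order, and horseshoes on any number of symbols (Theorem~\ref{t2}).
\item For $n\ge3$, the system is moreover GES under each constant input, with a common rate and with overshoot $1+\eps$ on a prescribed bounded set of constants. The subharmonics and horseshoes occur for every periodic input that is not a step function, hence for every nonconstant continuous one (Theorem~\ref{t3}).
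\end{enumerate}

The definition of GES in \cite{DS} asks for overshoot exactly one. With additive inputs, our conclusions are false under that definition. They are also false for $n=1$, and step functions cannot all be included in the third result (Proposition~\ref{sharp}). Overshoot one is recovered if the input may enter through an invertible state-dependent matrix (Corollary~\ref{cor}).

As in \cite{S09}, a linear filter senses the input, and as in \cite{TH}, the sensitivity to the input grows with the size of the state. What lets us treat all inputs together is a supply of compactly supported perturbations of $\dot x=-x+u$. Each destroys entrainment on an open set of inputs, has little effect on the relevant constant inputs, and can be moved arbitrarily far from the origin without shrinking that open set. We place countably many of them in disjoint shells.

\section{Background and notation}

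We consider systems
\begin{equation}\label{sys}
\dot x=f(x)+u(t),\qquad x,\,u(t)\in\R^n,
\end{equation}
with $f$ smooth, meaning $C^\infty$. Inputs are measurable and essentially bounded, and are identified when equal almost everywhere. The Euclidean norm is $|\cdot|$.

\begin{definition}
System \eqref{sys} \emph{entrains} to a $T$-periodic input if it has a $T$-periodic solution to which all solutions converge. The \emph{period map} sends $x(0)$ to $x(T)$. The input is a \emph{step input} if $[0,T]$ splits into finitely many intervals on each of which it is constant.
\end{definition}

\begin{definition}
A system $\dot x=F(x)$ is \emph{GES} with \emph{overshoot} $K$ and \emph{rate} $\lambda>0$ if it has an equilibrium $x^*$ such that all solutions satisfy
\begin{equation}\label{ges}
|x(t)-x^*|\le Ke^{-\lambda t}|x(0)-x^*|,\qquad t\ge0 .
\end{equation}
It is \emph{contractive} with rate $\lambda$ if there is a smooth symmetric matrix function $M(x)\ge I$ with
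\begin{equation}\label{con}
DF^\top M+M\,DF+\dot M\le-2\lambda M,
\end{equation}
where $\dot M$ is the derivative of $M$ along $F$.
\end{definition}

The following converse result is of a standard type \cite{LS,Giesl}. We include the proof because we need $M\ge I$ without a bound on $DF$.

\begin{lem}\label{metric}
Let $F$ be smooth. Suppose that all solutions of $\dot x=F(x)$ converge to $x^*$, and that the eigenvalues of $DF(x^*)$ have real parts less than $-\lambda<0$. Then the system is contractive with rate $\lambda$, and on each compact set of initial states \eqref{ges} holds for some $K$.
\end{lem}

\begin{pf}
Let $\phi_t$ be the flow and $J(t,x)=D\phi_t(x)$. For some $\lambda'>\lambda$ and some quadratic norm, the logarithmic norm of $DF$ is at most $-\lambda'$ on a ball about $x^*$. Solutions from a compact set enter this ball within a common time. Hence $J=O(e^{-\lambda't})$ uniformly on compact sets, and the mean value theorem gives the claim about \eqref{ges}. By induction on the variational equations, all $x$-derivatives of $J$ obey the same bound.

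Put $\omega=1+\operatorname{tr}(DF^\top DF)$, so that $\omega\ge2\|DF\|$. Then
\[
M(x)=\int_0^\infty e^{2\lambda t}\,\omega(\phi_t(x))\,J^\top J\,dt
\]
is smooth. Integrating $-\frac{d}{dt}|Jv|^2\le\omega|Jv|^2$ gives $M\ge I$. Differentiating along the flow shows that the left side of \eqref{con} equals $-2\lambda M-\omega I$.
\end{pf}

Let $\cP$ be the set of pairs $(T,u)$ in which $u$ is a $T$-periodic input, with the distance
\[
|T-\tilde T|+\int_0^1|u(Ts)-\tilde u(\tilde Ts)|\,ds .
\]
We use three facts about this space.

(P1) It is a separable metric space, so every open cover of any subset has a countable subcover.

(P2) Let $g$ be smooth, and bounded along with its derivatives. The solution of $\dot x=-x+g(x)+u$ at time $Ts$, and its derivative with respect to $x(0)$, depend continuously on $(T,u)$, uniformly for $s\in[0,1]$ and $x(0)$ in a compact set. This follows by rescaling time and applying Gronwall's inequality. The periodic solution of $\dot x=-x+u$ depends continuously on $(T,u)$ in the same sense.

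(P3) Shifting time by a fixed fraction of the period is an isometry of $\cP$, and it conjugates the period maps of the systems in (P2). So we may choose the origin of time freely.

If $w$ is one of the coordinates of $x$, then $e_w$ is the corresponding unit vector, and $u_w,c_w,g_w$ are the corresponding components. The letter $p$ always denotes the $T$-periodic solution of
\begin{equation}\label{filter}
\dot p=-p+u_w(t).
\end{equation}
It is Lipschitz, and it is nonconstant if $u_w$ is. Finally, we fix $0<\eps<1$ and put $\kappa=\frac12\log(1+\eps)<\eps/2$.

\section{Losing entrainment to every nonconstant input}

\subsection{Placing perturbations in shells}

\begin{definition}
A smooth compactly supported vector field $g$ is \emph{negligible for} $c\in\R^n$ if $c\notin\operatorname{supp}g$ and every solution of $\dot x=-x+g(x)+c$ other than $x\equiv c$ satisfies
\begin{equation}\label{negl}
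\int_0^\infty\frac{|g(x(t))|}{|x(t)-c|}\,dt\le\kappa .
\end{equation}
\end{definition}

All of our systems have the form
\begin{equation}\label{stack}
\begin{gathered}
f(x)=-x+\sum_{k\ge1}g_k(x),\\
\operatorname{supp}g_k\subset\{8r_k\le|x|<r_{k+1}\},
\end{gathered}
\end{equation}
where the $g_k$ are smooth, $r_1>0$ and $r_{k+1}>8r_k$. The sum is locally finite, so $f$ is smooth.

\begin{lem}\label{shells}
For $f$ as in \eqref{stack} and any input, all solutions of \eqref{sys} are bounded in forward time. Suppose that $|c|<r_m$ and that $g_k$ is negligible for $c$ for all $k\ge m$. Then, for $u\equiv c$,
\[
|x(t)-c|\le(1+\eps)e^{-(1-\eps)t}|x(0)-c|
\]
as long as $|x(t)|\ge r_m$. If $m=1$, this holds for all $t\ge0$.
\end{lem}

\begin{pf}
Near the sphere $|x|=r_k$ we have $f(x)=-x$. If $r_k>\|u\|_\infty$, solutions can cross this sphere only inward, which gives boundedness.

For $u\equiv c$, a solution therefore visits the shells $r_k\le|x|<r_{k+1}$, $k\ge m$, in decreasing order and at most once each. In the $k$th shell it solves $\dot x=-x+g_k(x)+c$, and
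\[
\frac{d}{dt}\log|x-c|\le-1+\frac{|g_k(x)|}{|x-c|}.
\]
The last term contributes at most $\kappa$ per shell. A complete crossing of a shell takes time at least $\log(7/2)>1$, since on the way from $|x|=8r_k$ to $|x|=r_k$ the equation is linear and $|x-c|$ falls from above $7r_k$ to below $2r_k$. So at most $t+2$ shells are visited during $[0,t]$, and
\[
|x(t)-c|\le e^{-t+\kappa(t+2)}|x(0)-c|.
\]
When $m=1$, the equation is linear in the remaining ball $|x|<r_1$, so the estimate continues to hold there.
\end{pf}

\subsection{A perturbation that defeats an open set of inputs}

The perturbation is a thin, steep ramp. A forced solution is pushed against it and slides up it once per period, whereas an unforced solution crosses it quickly from the other side.

\begin{lem}\label{ramp}
Let $n\ge2$ and let $(T,u)\in\cP$ with $u$ nonconstant. There are an open neighborhood $\cN$ of $(T,u)$ and constants $R_0,C\ge1$ with the following property. For each $R\ge R_0$ there is a field $g$, negligible for $0$ and supported in $|x|\ge R/2$, such that for all $(\tilde T,\tilde u)\in\cN$ the system $\dot x=-x+g(x)+\tilde u$ has a $\tilde T$-periodic solution lying in $R/2<|x|<CR$.
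\end{lem}

\begin{pf}
Choose a coordinate $w$ with $u_w$ nonconstant, and another coordinate $y$. After reversing the sign of $w$ if necessary, $p$ takes two values $0<w_0<w_1$ so close that
\[
S:=\frac{2e^T-1}{w_1-w_0}\ge\frac3{w_0}.
\]
Choose the origin of time and $t_1\in(0,T)$ so that $p(0)=w_0$, $p(t_1)=w_1$, and $w_0\le p\le w_1$ on $[0,t_1]$. Put
\[
m_0=1-Sw_0\le-2,\qquad A=2e^T+S\|\dot p\|_\infty,
\]
and $\eta=\kappa/(4A)<1$. Take smooth functions $\alpha,\beta$ with values in $[0,1]$ such that $\alpha(0)=1$, $\operatorname{supp}\alpha\subset[-\eta,\eta]$, $\beta=1$ on $[1,2e^T]$, and $\beta$ has compact support in $(1/2,\infty)$. Define
\begin{align*}
h(w,\zeta)&=A\,\beta(\zeta)\,\alpha(\zeta-Sw-m_0),\\
g(x)&=R\,\chi(x)\,h(w,y/R)\,e_y .
\end{align*}
Here $\chi$ is a smooth compactly supported cutoff with values in $[0,1]$, equal to one on $|x|\le CR$. The constant $C$ is fixed below.

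For $u=0$, the quantity $m=y/R-Sw$ satisfies $\dot m\ge-m$. Thus $\dot m\ge1$ on the strip $|m-m_0|\le\eta$, and a solution spends total time at most $2\eta$ in this strip, which contains $\operatorname{supp}g$. Since $|g(x)|\le2A|x|$, the integral in \eqref{negl} is at most $4A\eta=\kappa$.

Next consider $\dot\zeta=-\zeta+h(p(t),\zeta)$. On $[0,t_1]$ the function $\zeta_-=m_0+Sp$ runs from $1$ to $2e^T$ and stays between these values. It is a subsolution, because $h(p,\zeta_-)=A$ and $S\dot p\le A-\zeta_-$. Also $0\le h\le A$ everywhere. So each solution with $1\le\zeta(0)\le A+1$ satisfies
\[
1\le\zeta(t)\le A+e^{-t}\ \text{ on }[0,T],\qquad\zeta(T)\ge2 .
\]
In particular the period map sends $[1,A+1]$ into its interior.

Let $\tilde p$ correspond to $\tilde u$ as in \eqref{filter}. By (P2) there are $\cN$ and $R_0$ such that, for $(\tilde T,\tilde u)\in\cN$ and $R\ge R_0$, the period map of
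\[
\dot\zeta=-\zeta+h(\tilde p(t),\zeta)+\tilde u_y(t)/R
\]
still sends $[1,A+1]$ into itself, with the solutions staying in $(1/2,A+2)$. This map has a fixed point, which gives a periodic solution $\zeta$. Put $y=R\zeta$, and let the other coordinates follow the periodic solution of $\dot x=-x+\tilde u$. For small $\cN$ these coordinates are uniformly bounded. Hence $R/2<|x|<CR$ with $C$ independent of $R$ and $\tilde u$, and $\chi=1$ along this curve. It is the required solution.
\end{pf}

\subsection{A GES system that entrains to no nonconstant input}

\begin{thm}\label{t1}
For $n\ge2$ and $0<\eps<1$ there is a smooth $f:\R^n\to\R^n$, equal to $-x$ near the origin, such that:
\begin{enumerate}
\item The unforced system is GES with overshoot $1+\eps$ and rate $1-\eps$, and is contractive with rate $1-\eps$.
\item For every input, all solutions of \eqref{sys} are bounded in forward time.
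\item For every $T>0$ and every nonconstant $T$-periodic input, \eqref{sys} has infinitely many $T$-periodic solutions with pairwise disjoint images.
\end{enumerate}
In particular, \eqref{sys} entrains to no nonconstant periodic input.
\end{thm}

\begin{pf}
By (P1), countably many of the neighborhoods given by Lemma~\ref{ramp} cover the nonconstant inputs. List them as $\cN_1,\cN_2,\dots$ so that each occurs infinitely often, and let $R_{0,k},C_k$ be their constants. Put $r_1=1$. Given $r_k$, let $g_k$ be the field provided for $\cN_k$ and $R=R_k:=\max\{R_{0,k},16r_k\}$. Then choose $r_{k+1}>C_kR_k$ so that $\operatorname{supp}g_k\subset\{|x|<r_{k+1}\}$. Define $f$ by \eqref{stack}.

Lemmas \ref{shells} and \ref{metric} give 1) and 2). A nonconstant periodic input lies in $\cN_k$ for infinitely many $k$. For each such $k$, the periodic solution from Lemma~\ref{ramp} lies in $8r_k<|x|<r_{k+1}$, where $f=-x+g_k$. This proves 3).
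\end{pf}

\section{Stability under constant inputs, and chaos under periodic ones}

The ramps may create extra equilibria under nonzero constant inputs. For $n\ge3$ we replace them by pairs of shears, which do not.

\subsection{Modules under constant inputs}

Call $h_1,h_2\in C_c^\infty(\R^2)$ an \emph{admissible pair} if $h_j\ge-1/4$ and $\operatorname{supp}h_j\subset W_j\times(1/2,\infty)$, where $W_1,W_2$ are disjoint compact intervals. Fix a smooth compactly supported $\chi:\R^n\to[0,1]$ equal to one on the unit ball.

\begin{definition}
Given an admissible pair and three distinct coordinates $w,y,z$, a \emph{module of size $R$} is a field
\begin{equation}\label{module}
g(x)=R\chi(x/L)\big[h_1(w,z/R)e_y+h_2(w,y/R)e_z\big],
\end{equation}
with $L$ so large that $|\partial_yg_y|\le\eps/2$ and $|\partial_zg_z|\le\eps/2$.
\end{definition}

These two derivatives fall only on the cutoff, so all large $L$ qualify. We measure $h_1,h_2$ by their integrals along lines:
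\[
\|h\|_*=\sup_{\mu,\nu\in\R}\int|h(\mu+\nu s,s)|\,ds .
\]
Let $\|h\|_0\le\|h\|_*$ be the same supremum restricted to $\mu=0$.

\begin{lem}\label{one}
Let $g$ be a module of size $R$.
\begin{enumerate}
\item At every point, the eigenvalues of $-I+Dg$ are real and at most $-1+\eps/2$.
\item For every $c$, every solution of $\dot x=-x+g(x)+c$ converges.
\item If $\|h_j\|_*\le\kappa/32$ for $j=1,2$, then $g$ is negligible for all $c$ with $|c|\le R/4$. If $\|h_j\|_0\le\kappa/32$ for $j=1,2$, then $g$ is negligible for $0$.
\end{enumerate}
\end{lem}

\begin{pf}
1) Since $W_1\cap W_2=\emptyset$, the matrix $Dg$ has at most one nonzero row. Its eigenvalues are $0$ and the diagonal entry of that row.

2) All coordinates except $y,z$ obey linear equations and converge. By symmetry assume $c_w\notin W_2$. Then the $h_2$ term eventually vanishes, so $z\to c_z$. We are left with $\dot y=F(y,\xi(t))$, where $\xi(t)\to\xi^*$ collects the other coordinates and $\partial_yF\le-1/2$. Let $y^*$ be the zero of $F(\cdot,\xi^*)$. Then, almost everywhere,
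\[
\tfrac{d}{dt}|y-y^*|\le-\tfrac12|y-y^*|+|F(y^*,\xi(t))|,
\]
and so $y\to y^*$.

3) As $w(t)$ is monotone, the times with $w(t)\in W_1$ form an interval. Put $s=z/R$. On this interval the $h_2$ term vanishes, so both $w-c_w$ and $s-c_z/R$ are multiples of $e^{-t}$. If $s\equiv c_z/R$ there, then $s\le1/4$ and $g=0$. Otherwise $s$ is strictly monotone and $w=\mu+\nu s$, with $\mu=0$ if $c=0$. Wherever $h_1(w,s)\ne0$ we have $s>1/2$, hence $|\dot s|\ge1/4$ and $|x-c|\ge R/4$. So this interval contributes at most
\[
16\int|h_1(\mu+\nu s,s)|\,ds\le\kappa/2
\]
to \eqref{negl}. The same holds for $W_2$, and $g=0$ at all other times.
\end{pf}

\begin{lem}\label{many}
Suppose that in \eqref{stack} each $g_k$ is a module of size $R_k$, in coordinates that may depend on $k$, and that
\begin{equation}\label{growth}
R_k/4>r_k+\sup|g_1+\dots+g_{k-1}| .
\end{equation}
Then for every $c\in\R^n$ the system $\dot x=f(x)+c$ has a globally attracting equilibrium $x_c$ and is contractive with rate $1-\eps$.
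\end{lem}

\begin{pf}
Let $f_k=-x+g_1+\dots+g_k$. We show by induction that all solutions of $\dot x=f_k(x)+c$ converge. This is clear for $k=0$. For $k\ge1$, let $y,z$ be the coordinates on which $g_k$ acts. The earlier modules are supported in $B=\{|x|<r_k\}$.

If $c_y\ge R_k/2$, then $h_1\ge-1/4$ gives
\[
\dot y\ge-y+R_k/4-\sup|g_1+\dots+g_{k-1}| .
\]
By \eqref{growth} every solution eventually stays outside $B$, so it converges by Lemma~\ref{one}. The case $c_z\ge R_k/2$ is the same.

If $c_y,c_z<R_k/2$, consider $Q=\{y\le R_k/2,\ z\le R_k/2\}$. This set contains $B$, and $g_k=0$ on it. On its boundary the field is $-x+c$, which points strictly inward, so $Q$ is forward invariant. A solution that meets $B$ thus solves $\dot x=f_{k-1}(x)+c$ from then on, and converges by induction. A solution that never meets $B$ converges by Lemma~\ref{one}. This completes the induction.

Each solution of $\dot x=f(x)+c$ is bounded by Lemma~\ref{shells}. It therefore solves one of these truncated equations, and converges to an equilibrium. The modules have disjoint supports, so the eigenvalues of $Df$ are everywhere at most $-1+\eps/2$. Hence every equilibrium has an open basin. These basins partition the connected set $\R^n$, so there is only one. Lemma~\ref{metric} gives contractivity.
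\end{pf}

\subsection{Modules under periodic inputs}

\begin{definition}
Let $P$ be a diffeomorphism between open subsets of a Euclidean space, and let $q\ge1$. A \emph{$q$-pattern} of $P$ consists of a hyperbolic attracting periodic orbit of least period $q$, and a compact hyperbolic invariant set on which $P$ is topologically conjugate to the full two-sided shift on $q$ symbols.
\end{definition}

For a period map and $q\ge2$, these are an exponentially stable subharmonic of order $q$ and a horseshoe of entropy $\log q$. Patterns \emph{persist}: given a neighborhood of a $q$-pattern of $P$, every map sufficiently $C^1$-close to $P$ on that neighborhood has a $q$-pattern in it. This is the structural stability of compact hyperbolic sets \cite[Theorem 18.2.1]{KH}.

We start from a H\'enon-type map. Horseshoes for such maps are classical \cite{DN}, and the coding below is in the style of the anti-integrable method \cite{AA}.

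\begin{lem}\label{henon}
For $0<a<1$ and $q\ge1$ there is a smooth $\psi:\R\to\R$ such that $(\sigma,z)\mapsto(z,\psi(z)-a^2\sigma)$ has a $q$-pattern in $(-q-1,q+1)^2$.
\end{lem}

\begin{pf}
Orbits correspond to sequences satisfying $z_{k+1}+a^2z_{k-1}=\psi(z_k)$. Let $(z_k)$ repeat $-1,\dots,-q$ periodically, and let $\psi$ equal the constant $z_{k+1}+a^2z_{k-1}$ near $z_k$. Along this orbit the derivative of the map is a constant matrix with eigenvalues $\pm ia$, so the orbit is hyperbolic and attracting.

Next put $S=8q+3$ and $\psi(z)=S(z-j)$ for $|z-j|\le1/4$, $j=1,\dots,q$. For $(j_k)\in\{1,\dots,q\}^{\mathbb Z}$, the linear equations
\[
z_k=j_k+(z_{k+1}+a^2z_{k-1})/S
\]
have a unique bounded solution, given by a uniformly convergent Neumann series. It satisfies $|z_k-j_k|\le2q/(S-2)<1/4$, so it is an orbit. The map $(j_k)\mapsto(z_{-1},z_0)$ is continuous and injective, and conjugates the shift to our map. On its image the derivative is a constant matrix with characteristic polynomial $X^2-SX+a^2$, which has one root in $(0,1)$ and one in $(1,\infty)$.
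\end{pf}

The next lemma is what separates periodic inputs from constant ones. Under a constant input, the point $(w(t),e^{-t})$ moves on a line. Under an input that is not a step input, it visits arbitrarily many points of which no three are collinear. For nonconstant $u_w$, the \emph{relevant lines} are all lines in $\R^2$ if $u_w$ is not a step input, and the lines through the origin if it is.

\begin{lem}\label{times}
Let $u_w$ be nonconstant, $N\ge1$ and $\tau>0$. For a suitable origin of time there are $0<t_0<\dots<t_{2N}<\tau$ such that:
\begin{enumerate}
\item the values $w_k=p(t_k)$ are strictly monotone in $k$;
\item $\dot p(t_0)$ exists and is nonzero;
\item no relevant line contains three of the points $(w_k,e^{-t_k})$ with $1\le k\le2N$.
\end{enumerate}
\end{lem}

\begin{pf}
We first find an infinite bounded sequence of times such that both the times and the values of $p$ are strictly monotone, and no three of the corresponding points lie on a relevant line.

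Suppose $u_w$ is not a step input. The curve $(p(t),e^{-t})$, $0\le t\le T$, is the graph of a continuous function of $s=e^{-t}$. Assume that finitely many lines cover it. Remove the finitely many values of $s$ at which two of these lines meet, or for which $\R\times\{s\}$ is one of the lines. On each remaining interval the graph follows a single line, so $p=\mu+\nu e^{-t}$ and $u_w=\dot p+p=\mu$. This makes $u_w$ a step input, a contradiction. We can therefore choose points of the curve successively, avoiding all lines through two earlier points and all lines $w=\mathrm{const}$ through an earlier point. A subsequence has the required monotonicity.

Suppose $u_w$ is a step input. Its largest or its smallest value is nonzero; call that value $\mu$. The average $p(t)=\int_0^\infty e^{-\theta}u_w(t-\theta)\,d\theta$ never equals $\mu$. So on an interval where $u_w=\mu$ we have $p=\mu+\nu e^{-t}$ with $\nu\ne0$. The line $w=\mu+\nu s$ meets each line through the origin at most once, so any strictly monotone sequence in this interval will do.

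Now take $2N+1$ consecutive terms lying in an interval shorter than $\tau$, label them increasingly, and shift them into $(0,\tau)$. The shift multiplies $e^{-t}$ by a constant, which preserves the family of relevant lines. Finally, $p$ is Lipschitz, so it has a nonzero derivative at some time in $(t_0,t_1)$ at which its value is strictly between $w_0$ and $w_1$. Replace $t_0$ by that time.
\end{pf}

\begin{lem}\label{core}
Let $u_w$ be nonconstant and $q\ge1$. There is an admissible pair such that the period map of
\begin{equation}\label{plane}
\dot y=-y+h_1(p(t),z),\qquad\dot z=-z+h_2(p(t),y)
\end{equation}
has a $q$-pattern whose solutions stay in $y,z>1/2$. For $j=1,2$ it satisfies $\|h_j\|_0\le\kappa/32$, and also $\|h_j\|_*\le\kappa/32$ if $u_w$ is not a step input.
\end{lem}

\begin{pf}
We use $2N$ weak bumps to make up for the decay over one period, and one more bump to create the pattern.

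\emph{Step 1: the weak bumps.} Let $a=e^{-T}$. Choose $N$ so large that $d=(e^T-1)/N$ satisfies $2de^T\le\kappa/64$. Choose $0<\tau<\min\{T,\log2\}$ with
\begin{equation}\label{tau}
e^\tau<1+d,\qquad e^T-d<e^{T-\tau}.
\end{equation}
Take $t_k,w_k$ from Lemma~\ref{times}. Put $s_k=e^{-t_k}$ for $k\le N$, and $s_k=e^{T-t_k}$ for $k>N$. Choose closed squares $Q_k$ centered at $(w_k,s_k)$, $0\le k\le2N$, so small that:
\begin{itemize}
\item their $w$-projections are pairwise disjoint;
\item their $s$-projections lie in $(e^{-\tau},1)$ for $k\le N$, and in $(e^{T-\tau},e^T)$ for $k>N$;
\item no relevant line meets three of $Q_1,\dots,Q_N$, or three of $Q_{N+1},\dots,Q_{2N}$.
\end{itemize}
For $k\ge1$, take a smooth $\beta_k$ with values in $[0,1]$, equal to one near $w_k$ and supported in the $w$-projection of $Q_k$. Choose disjoint compact intervals $I_0,\dots,I_{2N}\subset(0,\tau)$, with $t_k$ interior to $I_k$, such that $\beta_k(p(t))=1$ on $I_k$ for $k\ge1$. For $k\ge1$, take a smooth $\alpha_k\ge0$ of integral one, supported in the $s$-projection of $Q_k$ and in the interior of $\{s_ke^{t_k-t}:t\in I_k\}$. Define
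\[
b_k(w,s)=\begin{cases}
d\,s^2\alpha_k(s)\beta_k(w),&1\le k\le N,\\
a\,d\,s^2\alpha_k(s)\beta_k(w),&N<k\le2N.
\end{cases}
\]
Each of these satisfies $\|b_k\|_*\le de^T$.

\emph{Step 2: the last bump.} Take $\psi$ from Lemma~\ref{henon}, and $\Phi\in C_c^\infty(\R)$ such that
\begin{equation}\label{Phi}
(1+a^2)z+a(1-a)\Phi(z)=\psi(z)\quad\text{for }|z|\le q+1 .
\end{equation}
Take $\beta_0\in C_c^\infty(\R)$ with integral one and $\|\beta_0\|_\infty\|\Phi\|_\infty\le1/4$. With $v=\dot p(t_0)$ and a small $\eta>0$, put
\[
b_0(w,s)=s_0\,\beta_0\Big(\frac{w-w_0}{\eta v}\Big)\,
\Phi\Big(\frac{s-s_0}{\eta s_0}+\frac{w-w_0}{\eta v}\Big).
\]
Its support lies within $O(\eta)$ of $(w_0,s_0)$, hence in $Q_0$. Also $|b_0|\le1/4$, so $\|b_0\|_*=O(\eta)$. Let
\[
h_1=b_0+\dots+b_N,\qquad h_2=b_{N+1}+\dots+b_{2N}.
\]
Since the $w_k$ are monotone, this pair is admissible. Along a relevant line, the integral of $|h_j|$ with respect to $s$ is at most $2de^T+O(\eta)$. This is at most $\kappa/32$ for small $\eta$.

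\emph{Step 3: a switched version of \eqref{plane}.} Suppose for now that each $b_k$ acts only during $I_k$. Start at $(1,1)+\eta(\hat y,\hat z)$, with $(\hat y,\hat z)$ in a fixed compact set. The quantities $Y=e^ty$ and $Z=e^tz$ are constant between the intervals $I_k$. Only $Y$ changes on $I_0,\dots,I_N$, and only $Z$ changes on the others.

For $1\le k\le N$, the substitution $s=Ze^{-t}$ shows that on $I_k$ the quantity $Y$ increases monotonically by
\[
\int_{I_k}d\,e^ts^2\alpha_k(s)\,dt=Zd\int\alpha_k(s)\,ds=Zd .
\]
On $I_0$, put $t=t_0+\eta\theta$ and $\pi_\eta(\theta)=(p(t)-w_0)/(\eta v)$. There $Y$ changes by $\eta\Phi_\eta(\hat z)$, where
\begin{multline*}
\Phi_\eta(\hat z)=\int e^{\eta\theta}\beta_0(\pi_\eta(\theta))\\
\times\Phi\Big(\hat ze^{-\eta\theta}+\frac{e^{-\eta\theta}-1}{\eta}+\pi_\eta(\theta)\Big)\,d\theta .
\end{multline*}
The integrand vanishes unless $Ze^{-t}=s_0+O(\eta)$, which confines $\theta$ to a bounded interval independent of $\eta$. On that interval $\pi_\eta(\theta)\to\theta$ uniformly, because $p$ is differentiable at $t_0$. Thus $\Phi_\eta\to\Phi$ as $\eta\to0$. Differentiating under the integral with respect to $\hat z$ shows that the convergence is in $C^1$ on compact sets.

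After $I_N$ we have $Y=e^T+O(\eta)$. The substitution $s=Ye^{-t}$ then shows that $Z$ increases monotonically by $aYd$ on each $I_k$ with $k>N$. So, up to errors $O(\eta)$, first $Y$ climbs from $1$ to $e^T$ in $N$ steps of size $d$, and then $Z$ does the same. In particular $y,z\ge e^{-\tau}-O(\eta)>1/2$ on $[0,T]$.

\emph{Step 4: the switching is unnecessary.} We check that, for small $\eta$, each $b_k$ vanishes along these solutions for $t\in[0,T]\setminus I_k$. It follows that they solve \eqref{plane} itself.

Let $k\le N$. Before $I_{N+1}$ we have $z=(1+O(\eta))e^{-t}$, which lies in the $s$-projection of $\operatorname{supp}b_k$ only for $t\in I_k$. During $I_{N+1}$, the value $p(t)$ is outside the $w$-projection of $Q_k$. After $I_{N+1}$ we have $z\ge(1+d)e^{-\tau}-O(\eta)$ for $t\le\tau$, and $z=e^{T-t}+O(\eta)$ for $t\ge\tau$. By \eqref{tau}, $z\ge1-O(\eta)$ in both cases, so $z$ is above the $s$-projection of $Q_k$.

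Let $k>N$. Before $I_N$ we have $y\le e^T-d+O(\eta)$, which by \eqref{tau} is below the $s$-projection of $Q_k$. During $I_N$, the value $p(t)$ is outside the $w$-projection of $Q_k$. After $I_N$ we have $y=(e^T+O(\eta))e^{-t}$, which lies in $\operatorname{supp}\alpha_k$ only for $t\in I_k$.

\emph{Step 5: the period map.} Add up the increments and use $aNd=1-a$. In the variables $(\hat y,\hat z)$, the period map is
\begin{align*}
\hat y^+&=a\hat y+(1-a)\hat z+a\Phi_\eta(\hat z),\\
\hat z^+&=a\hat z+(1-a)\hat y^+ .
\end{align*}
Replacing $\hat y$ by $\sigma=(\hat z-(1-a)\hat y)/a$, we get $\sigma^+=\hat z$ and
\[
\hat z^+=(1+a^2)\hat z+a(1-a)\Phi_\eta(\hat z)-a^2\sigma .
\]
Take the compact set in Step 3 to be $|\sigma|,|\hat z|\le q+1$. By \eqref{Phi}, the period map converges there in $C^1$ to the map of Lemma~\ref{henon}. By persistence, it has a $q$-pattern in this set when $\eta$ is small.
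\end{pf}

\begin{lem}\label{lift}
Let $n\ge3$, let $(T,u)\in\cP$ with $u_w$ nonconstant, and let $h_1,h_2$ be given by Lemma~\ref{core}. Let $y,z$ be two further coordinates. There are an open neighborhood $\cN$ of $(T,u)$ and constants $R_0,C\ge1$ with the following property. If $g$ is the module \eqref{module} with $R\ge R_0$ and $L\ge CR$, and $(\tilde T,\tilde u)\in\cN$, then the period map of $\dot x=-x+g(x)+\tilde u$ has a $q$-pattern whose solutions stay in $R/2<|x|<CR$.
\end{lem}

\begin{pf}
Omit the cutoff, and divide the coordinates $y,z$ by $R$. The system becomes
\[
\dot x=-x+h_1(w,z)e_y+h_2(w,y)e_z+\tilde u^R,
\]
where $\tilde u^R$ is $\tilde u$ with its $y$ and $z$ components divided by $R$. As $R\to\infty$ and $(\tilde T,\tilde u)\to(T,u)$, the pair $(\tilde T,\tilde u^R)$ tends in $\cP$ to $(T,u^\infty)$, where $u^\infty$ is $u$ with these two components set to zero.

For the input $u^\infty$, consider the plane on which the other $n-2$ coordinates have the initial values of their periodic solutions. It is invariant under the period map, which acts on it as the period map of \eqref{plane}. Along the $q$-pattern in this plane the full derivative is block triangular, and its other diagonal block is $e^{-T}I$. Rescaling the $n-2$ coordinates makes the off-diagonal block arbitrarily small. By the cone criterion for hyperbolicity \cite[Section 6.4]{KH}, the pattern is a $q$-pattern in $\R^n$.

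By (P2) and persistence there are $\cN$ and $R_0$ such that a $q$-pattern exists for all $(\tilde T,\tilde u)\in\cN$ and $R\ge R_0$, with solutions in a fixed bounded subset of $\{y,z>1/2\}$. Undoing the scaling gives $R/2<|x|<CR$. If $L\ge CR$, the cutoff equals one on this region.
\end{pf}

\subsection{Stability for all constants does not restore entrainment}

\begin{thm}\label{t2}
For $n\ge3$ and $0<\eps<1$ there is a smooth $f$, equal to $-x$ near the origin, which has properties 1) and 2) of Theorem~\ref{t1} and also the following.
\begin{enumerate}
\item[a)] For every $c\in\R^n$, the system $\dot x=f(x)+c$ has a globally attracting equilibrium, and is contractive with rate $1-\eps$ in a metric depending on $c$.
\item[b)] For every nonconstant periodic input and every $q\ge1$, the period map of \eqref{sys} has infinitely many pairwise disjoint $q$-patterns.
\end{enumerate}
Thus \eqref{sys} entrains to a periodic input if and only if that input is constant.
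\end{thm}

\begin{pf}
For each $q$ and each $(T,u)$ with $u$ nonconstant, choose $w$ with $u_w$ nonconstant and apply Lemmas \ref{core} and \ref{lift}. For each $q$, by (P1), countably many of the resulting neighborhoods cover the nonconstant inputs. List the selected data, for all $q$, in one sequence in which each item occurs infinitely often. Write $q_k,\cN_k,R_{0,k},C_k$ for the data of the $k$th item.

Fix any $r_1>0$. Given $r_k$ and $g_1,\dots,g_{k-1}$, choose $R_k\ge\max\{R_{0,k},16r_k\}$ satisfying \eqref{growth}. Let $g_k$ be a module of size $R_k$ for the $k$th item, with $L\ge C_kR_k$. Then choose $r_{k+1}>C_kR_k$ so that $\operatorname{supp}g_k\subset\{|x|<r_{k+1}\}$. This defines $f$ as in \eqref{stack}.

Every $g_k$ is negligible for $0$ by Lemma~\ref{one}. So Lemmas \ref{shells} and \ref{many} give 1), 2) and a). Given a nonconstant $(T,u)$ and $q$, there are infinitely many $k$ with $(T,u)\in\cN_k$ and $q_k=q$. For each of them, Lemma~\ref{lift} gives a $q$-pattern whose solutions lie in the open set $8r_k<|x|<r_{k+1}$, on which $f=-x+g_k$. This proves b).
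\end{pf}

\begin{thm}\label{t3}
For $n\ge3$, $0<\eps<1$ and $\rho>0$ there is a smooth $f$ such that:
\begin{enumerate}
\item For every $c\in\R^n$, the system $\dot x=f(x)+c$ is GES and contractive, both with rate $1-\eps$. The overshoot and the metric may depend on $c$, and overshoot $1+\eps$ is valid for $|c|\le\rho$.
\item For every input, all solutions of \eqref{sys} are bounded in forward time.
\item For every periodic input that is not a step input, and every $q\ge1$, the period map of \eqref{sys} has infinitely many pairwise disjoint $q$-patterns.
\end{enumerate}
In particular, \eqref{sys} entrains to no nonconstant continuous periodic input.
\end{thm}

\begin{pf}
Repeat the previous construction with $r_1>\rho$, covering only the inputs that are not step inputs. Each of these has a component $u_w$ that is not a step input, and we use that component. Statements 2) and 3), and contractivity, follow as before.

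Now $\|h_j\|_*\le\kappa/32$ in every module. By Lemma~\ref{one}, $g_k$ is negligible for all $c$ with $|c|<r_k$. For $|c|\le\rho$, Lemma~\ref{shells} with $m=1$ gives GES with overshoot $1+\eps$.

For arbitrary $c$, choose $m$ with $|c|<r_m$. The field points strictly inward on the boundary of $B=\{|x|\le r_m\}$. So $B$ is forward invariant, and the equilibrium $x_c$ of Lemma~\ref{many} is interior to it. Consequently $|x-c|/|x-x_c|$ is bounded above and away from zero on $|x|\ge r_m$. Lemma~\ref{shells} then gives an estimate \eqref{ges}, with $x^*=x_c$ and $\lambda=1-\eps$, until the solution enters $B$. Lemma~\ref{metric} gives such an estimate for initial states in $B$. Multiplying the two proves GES.
\end{pf}

\section{Sharpness and comments}

\subsection{Conditions that force entrainment to some inputs}

The first statement below is essentially a special case of the small-input result in \cite{KK}, and the third is the usual dwell-time argument \cite{Lib}. We give the short proofs to show where our theorems stop.

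\begin{proposition}\label{sharp}
Let $f$ be smooth.
\begin{enumerate}
\item If $\dot x=f(x)$ is GES with overshoot one, then \eqref{sys} entrains to all sufficiently small periodic inputs.
\item If $n=1$ and $\dot x=f(x)$ is GES, then \eqref{sys} entrains to $u=\delta\cos t$ for all small $\delta>0$.
\item If $\dot x=f(x)+c_j$ is GES for $j=1,2$, then \eqref{sys} entrains to every periodic step input with values $c_1,c_2$ whose steps are all sufficiently long.
\end{enumerate}
\end{proposition}

\begin{pf}
In each case we find a closed ball that the period map sends into itself, that every orbit of this map enters, and on which the map is a strict contraction. Entrainment follows from the contraction mapping theorem. In 1) and 2) we place the equilibrium at $0$.

1) Differentiating \eqref{ges} at $t=0$ gives $x^\top f(x)\le-\lambda|x|^2$. Hence the symmetric part of $Df$ is at most $-\lambda I/2$ on some ball $|x|\le r$. If $\|u\|_\infty\le\lambda r/2$, this ball is invariant and all solutions enter it.

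2) We have $xf(x)<0$ for $x\ne0$, and $f'<0$ on $[-3\delta,3\delta]$ for small $\delta$. The variable $\xi=x-\delta\sin t$ satisfies $\dot\xi=f(\xi+\delta\sin t)$. So the interval $|\xi|\le2\delta$ has the required properties.

3) Let $b>0$ bound the norms of both equilibria. For large $t$, GES shows that both flows satisfy $|\phi_t(x)|\le|x|/2+3b/2$. As in the proof of Lemma~\ref{metric}, $D\phi_t\to0$ uniformly on $|x|\le4b$. This ball has the required properties, if time starts at a switching instant.
\end{pf}

Our vector fields also cannot be globally Lipschitz. A globally Lipschitz GES system is input-to-state stable \cite[Lemma 4.6]{Khalil}, so it entrains to small continuous periodic inputs by \cite[Corollary 2]{KK}. Conversely, Theorem~\ref{t3} shows that the input-to-state stability hypothesis in \cite{KK} cannot be replaced by boundedness of solutions together with GES and contractivity under every constant input.

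\subsection{Overshoot one with a state-dependent input matrix}

\begin{cor}\label{cor}
For $n\ge2$ there is a smooth, everywhere invertible $n\times n$ matrix function $B$ such that
\[
\dot\xi=-\xi+B(\xi)u(t)
\]
entrains to no nonconstant periodic input. For $n\ge3$ one can also arrange that every constant input gives a globally attracting equilibrium, and that conclusion b) of Theorem~\ref{t2} holds.
\end{cor}

\begin{pf}
Let $\phi_t$ be the unforced flow from Theorem~\ref{t1} or Theorem~\ref{t2}. It exists for all negative times too, because crossing a shell takes time greater than one. Since $f=-x$ near $0$, the expression $e^t\phi_t(x)$ is independent of $t$ for large $t$, locally uniformly in $x$. Its limit $H(x)$ is thus an injective smooth local diffeomorphism. It is onto, since $H(\phi_{-t}(e^{-t}\xi))=\xi$ for large $t$. Moreover $H\circ\phi_t=e^{-t}H$. The coordinates $\xi=H(x)$ give the stated form, with $B=DH\circ H^{-1}$. A diffeomorphism preserves periodic solutions, patterns, and convergence to an equilibrium.
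\end{pf}

\subsection{No two constants share a metric}

Theorem 1 of \cite{DS} and its corollary say that if one metric satisfies \eqref{con} for all constant inputs in a set, then the system entrains to all periodic inputs with values in that set. For $F=f+c$, inequality \eqref{con} is affine in $c$. A metric that works for two constants therefore works on the segment between them. So in Theorems \ref{t2} and \ref{t3} each constant input has a contraction metric, all with the same rate, but no two distinct constants have one in common, however close they are.

\section{Conclusion and future directions}

For $n\ge2$, contractivity and GES of the unforced system, with overshoot arbitrarily close to one, do not guarantee entrainment to even one nonconstant periodic input. For $n\ge3$, assuming GES and contractivity under all constant inputs guarantees entrainment to slow square waves, but to nothing outside the step inputs. We do not know whether Theorems \ref{t2} and \ref{t3} hold in the plane, or whether the overshoot in Theorem~\ref{t3} can be bounded uniformly over all $c\in\R^n$. Our vector fields come from a countable covering argument, and it would also be of interest to find examples in closed form.

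\end{document}
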